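\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}
\title{Faster Boolean Matrix Multiplication on the Congested Clique
for Clustered Data of MST Cost up to $n^{1.57}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster Boolean Matrix Multiplication for Clustered Data}
\institute{}
\maketitle

\begin{abstract}
We study the product of two $n\times n$ Boolean matrices on the
congested clique with $n$ nodes and, as usual, unrestricted local
computation. Let $M$ be the cost of a Hamming minimum spanning tree
(MST) of the rows of the first matrix or of the columns of the second,
whichever is smaller, and write $M/n+1=n^x$. Lingas gave a randomized
protocol with $\tilde O(n^{x/2})$ rounds. Known protocols for sparse
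and dense matrices lower the exponent to $\min\{x/3,1/9\}$, so that
clustering stops helping at $M=n^{4/3}$. For every fixed $\epsilon>0$,
we give a deterministic protocol with $O(n^{\tau(x)+\epsilon})$ rounds,
where $\tau(x)\le 0.62x^2$, $\tau(1/3)<0.047$, $\tau(1/2)<0.09$ and
$\tau(0.57)<1/9$. This is a polynomial improvement for every fixed
$0<x\le 0.57$. We also show that $O(1)$ rounds suffice with high
probability if $M\le n2^{O(\sqrt{\log n})}$. Both results rest on
bilinear algorithms for rectangular matrix multiplication in which each
entry of the first matrix takes part in few multiplications.
\keywords{Boolean matrix product \and Hamming space \and minimum
spanning tree \and sparse matrix \and congested clique.}
\end{abstract}

\section{Introduction}

The congested clique consists of $n$ nodes that work in synchronous
rounds. In a round, every ordered pair of nodes can exchange one message
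of $O(\log n)$ bits. Local computation is free, and a protocol is judged
by its number of rounds. In the matrix multiplication problem, node $i$
starts with the $i$-th rows of two $n\times n$ matrices $A$ and $B$, and
it has to learn the $i$-th row of their product.

Censor-Hillel et al.\ \cite{CK19} solved this problem in
$O(n^{1-2/\omega+\epsilon})$ rounds, where $\omega$ is the exponent of
matrix multiplication. With the recent bound $\omega\le 9/4$ \cite{OAI},
this is $O(n^{1/9+\epsilon})$ (cf.\ \cite{GSV}). For matrices with $m_A$
and $m_B$ nonzero entries, Censor-Hillel, Leitersdorf and Turner
\cite{CLT20} achieved $O((m_Am_B)^{1/3}/n+1)$ rounds; see \cite{CDKL}
for an output-sensitive version.

Clustering is a weaker assumption than sparsity. Bj\"orklund and Lingas
\cite{BL} measured it by the cost $M$ of a minimum spanning tree (MST),
in the Hamming metric, of the rows of $A$ or of the columns of $B$,
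whichever is cheaper. Their sequential algorithm, extended in
\cite{GL03}, processes only the differences between rows that are
adjacent in such a tree. Lingas \cite{Lin24} brought this approach to
the congested clique. His main theorem states that
$\tilde O(\sqrt{M/n+1})$ rounds suffice with high probability (w.h.p.).

Write $M/n+1=n^x$, so that his bound is $\tilde O(n^{x/2})$. The
differences along the tree form a matrix with $O(M+n)$ nonzero entries.
Applying \cite{CLT20} to this matrix gives $\tilde O(n^{x/3})$ rounds.
We therefore regard $\min\{x/3,1/9\}$ as the exponent to beat. With
these tools, nothing is gained from clustering once $M\ge n^{4/3}$.

We show that for every fixed $\epsilon>0$ the product can be computed
\emph{deterministically} in $O(n^{\tau(x)+\epsilon})$ rounds, where
$\tau$ is an explicit nondecreasing function with $\tau(x)\le 0.62x^2$
(Theorem \ref{theo: main}). For larger $x$, the function is well below
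this parabola; see Table \ref{tab}. In particular, we improve on
$\min\{x/3,1/9\}$ for all $0<x\le 0.57$, so clustering helps up to
$M=n^{1.57}$. We claim no improvement for larger $M$. The protocol
computes the integer product, and it can equally exploit clustered
columns of $A$ or clustered rows of $B$.

\begin{table}[t]
\centering
\caption{Exponents of $n$ in the number of rounds for $M=n^{1+x}$.}
\label{tab}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccc}
\hline
$x$ & $0.2$ & $1/3$ & $0.5$ & $0.57$\\
\hline
Lingas \cite{Lin24} & 0.1000 & 0.1667 & 0.2500 & 0.2850\\
$\min\{x/3,1/9\}$ & 0.0667 & 0.1111 & 0.1111 & 0.1111\\
Theorem \ref{theo: main} & 0.0193 & 0.0466 & 0.0894 & 0.1104\\
\hline
\end{tabular}
\end{table}

For very highly clustered data we remove the factor $n^\epsilon$
altogether. If $M\le n2^{O(\sqrt{\log n})}$, then a randomized protocol
computes the product in $O(1)$ rounds w.h.p.\ (Theorem
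\ref{theo: const}). At the upper end of this range, the earlier bounds
are $2^{\Theta(\sqrt{\log n})}$.

As in \cite{CK19}, we simulate a bilinear algorithm on blocks of the
input, with about one block product per node. A linear combination of
many sparse blocks is no longer sparse. Hence we need fast bilinear
algorithms in which each block of the first matrix enters few products.
We construct two families of them.

Sparsity of a bilinear algorithm is also what drives the algorithms for
selected entries of a thin matrix product in \cite{AV26,KL26,ANV26},
which concern sequential time. Our main family builds on the separation
technique behind the bound $\omega\le 9/4$ \cite{OAI}, which Li
\cite{Li26} formulated as the untwisting lemma. The proofs of this
lemma known to us use a Fourier transform or univariate polynomials
\cite{OAI,Li26,Lu26,Pass26}, and they do not aim at sparsity. (Pass
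\cite{Pass26} names Reed--Muller decoding as the starting point of his
proof.) We carry out the separation by decoding a multivariate
Reed--Muller code along lines. Each variable of the first matrix then
lives on one short line, and sparsity is preserved.

Section 2 collects tools for routing and for bilinear algorithms.
Section 3 treats spanning trees. Section 4 contains the two
constructions, and Section 5 turns them into protocols.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $D^\top$ for the transpose of $D$. The
value $\ind(E)$ is $1$ if $E$ holds and $0$ otherwise. Further, $\log$
is the binary logarithm, $H(y)=-y\ln y-(1-y)\ln(1-y)$ with $0\ln0=0$,
and $\Z_p$ is the field of residues modulo a prime $p$. An event holds
w.h.p.\ if it fails with probability at most $n^{-C}$, for a constant
$C$ of our choice. We assume that $n$ is sufficiently large. If we prove
that some finite object exists, then the nodes can agree on one without
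communication, by taking the lexicographically first.

\subsection{Routing}

A \emph{word} has $O(\log n)$ bits. An $n\times n$ matrix of words that
is held by rows can be transposed in $O(1)$ rounds. A node can also make
$O(n)$ words known to all nodes in $O(1)$ rounds, by scattering them and
letting the recipients broadcast them.

\begin{fact}\label{fact: routing}\cite{Len}
If each node is the source of at most $n$ messages and the destination
of at most $n$ messages, then all of them can be delivered
deterministically in $O(1)$ rounds.
\end{fact}

\begin{lemma}\label{lem: routing}
Let $k\ge1$ be an integer known to all nodes. If each node is the source
and the destination of at most $kn$ messages, then all of them can be
delivered deterministically in $O(k)$ rounds.
\end{lemma}
\begin{proof}
Suppose that $u$ has $m_{uv}$ messages for $v$. Apply Fact
\ref{fact: routing} $k$ times, each time to $\lfloor m_{uv}/k\rfloor$
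messages of every pair $(u,v)$. Fewer than $k$ messages per pair remain,
and they are sent directly. \qed
\end{proof}

\subsection{Bilinear Schemes}

A \emph{$(t;a,b,c)$-scheme} of \emph{length} $R$ is an identity
\[
\sum_{h\in[t]}\ \sum_{i\in[a],\,j\in[b],\,k\in[c]}
s_{hij}\,x_{hjk}\,y_{hik}=\sum_{r=1}^R S_r(s)\,X_r(x)\,Y_r(y),
\]
where $S_r,X_r,Y_r$ are linear forms. It has \emph{width} $w$ if each
variable $s_{hij}$ occurs in at most $w$ of the forms $S_r$. For $t=1$
we omit the index $h$.

Comparing the coefficients of $y_{hik}$ expresses the entries of $t$
independent products of an $a\times b$ and a $b\times c$ matrix as
linear combinations of the $R$ products $S_r(s)X_r(x)$. These formulas
remain valid when the variables $s$ and $x$ are matrix blocks. Over a
field, the $tac$ entries are linearly independent bilinear forms, so
\begin{equation}\label{eq: length}
R\ge tac.
\end{equation}
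The following operations are standard, and we only have to follow the
width. The last one comes from Sch\"onhage's proof of the asymptotic sum
inequality \cite{Sch81}.

\begin{lemma}\label{lem: ops}
Consider a $(t;a,b,c)$-scheme of length $R$ and width $w$.
\begin{enumerate}
\item There is a $(t^2;ab,ab,c^2)$-scheme of length $R^2$ and width
$w^2$.
\item For every integer $L\ge0$, there is a $(t;a^L,b^L,c^L)$-scheme of
length $t\lceil R/t\rceil^L$ and width $w^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exchanging $x$ with $y$ and $i$ with $j$ gives a $(t;b,a,c)$-scheme of
the same length and width. Its tensor product with the given scheme
proves the first claim.

The second claim is trivial for $L=0$. For $L\ge1$, apply the given
scheme to block matrices. Split the $R$ block products into
$\lceil R/t\rceil$ groups of $t$, adding zero products if necessary, and
use the scheme for $L-1$ on each group. An $s$-variable occurs in at
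most $w$ entries of the left factors of the block products, and each
such entry occurs in at most $w^{L-1}$ forms. \qed
\end{proof}

\section{Approximate Minimum Spanning Tree in $\{0,1\}^n$}

Lingas \cite{Lin24} approximates an MST by randomized dimension
reduction in $O(\log^3 n)$ rounds. We need a deterministic variant and a
constant-round variant. On $\{0,1\}^n$ the Hamming distance is the
squared Euclidean distance, so we can use the following form of the
Johnson--Lindenstrauss lemma.

\begin{fact}\label{fact: JL}\cite{Ach}
Let $0<\delta\le1/3$, and let $k=\lceil C\delta^{-2}\log n\rceil$ for a
sufficiently large constant $C$. Given $n$ points in $\mathbb{R}^d$, a
uniformly random matrix $\Phi\in\{-1,1\}^{k\times d}$ satisfies w.h.p.,
for all pairs $u,v$ of these points,
\[
(1-\delta)k\|u-v\|^2\le\|\Phi u-\Phi v\|^2\le(1+\delta)k\|u-v\|^2 .
\]
\end{fact}

\begin{fact}\label{fact: now}\cite{Now}
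Suppose that each node knows the $O(\log n)$-bit weights of its incident
edges in a graph on the $n$ nodes. Then an MST of the graph can be
computed deterministically in $O(1)$ rounds.
\end{fact}

\begin{theorem}\label{theo: mst}
Suppose that node $i$ holds a point $p_i\in\{0,1\}^n$, for $i\in[n]$. A
spanning tree of these points whose Hamming cost is at most twice the
minimum can be made known to all nodes
\begin{enumerate}
\item deterministically in $O(\log^4n\log\log n)$ rounds, and
\item w.h.p.\ in $O(1)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim we use the merge-and-reduce method. Let
$\ell=\lceil\log n\rceil$ and $\delta=1/(4\ell)$, and take
$k=O(\log^3n)$ from Fact \ref{fact: JL}. Pad the points with zeros to
$2^\ell$ coordinates. At level $j=0,\dots,\ell$, the coordinates are
split into intervals of length $2^j$, and each node is in charge of at
most two intervals. The node in charge of an interval $I$ holds $n$
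integer vectors of dimension at most $k$, one for each point. The
squared distance between any two of them is between $(k(1-\delta))^j$
and $(k(1+\delta))^j$ times the Hamming distance of the two points
within $I$.

Level $0$ is obtained by a transposition. At a higher level, the node in
charge of $I$ receives the vectors for the two halves of $I$ and
concatenates them point by point. By exhaustive search, it finds a
matrix $\Phi$ that satisfies the inequalities of Fact \ref{fact: JL} for
these $n$ vectors, and it applies $\Phi$ to them. All entries have
absolute value at most $(2k)^\ell$, so they fit in $O(\log\log n)$
words. By Lemma \ref{lem: routing}, a level takes $O(k\log\log n)$
rounds. The node at level $\ell$ computes and broadcasts an MST for the
squared distances between its vectors. The approximation ratio is at
most $((1+\delta)/(1-\delta))^\ell\le\exp(2/3)<2$.

For the second claim, let $\delta=1/3$ and $k=O(\log n)$. Node $1$ draws
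$\Phi$, which fits in $O(n)$ words, and broadcasts it. Split the points
into $\lfloor\sqrt n\rfloor$ groups of size $O(\sqrt n)$, and assign a
node to each pair of groups. This node receives $\Phi p_i$ for the
points in its two groups. It computes the $O(n)$ weights
$\|\Phi p_i-\Phi p_j\|^2$ between the groups and sends each of them to
the nodes $i$ and $j$. Every node sends and receives $O(n)$ words. Now
apply Fact \ref{fact: now} and broadcast the tree through node $1$.
W.h.p.\ the ratio is at most $(1+\delta)/(1-\delta)=2$. \qed
\end{proof}

\section{Schemes of Small Width}

Let $V=\{0,1,\dots,q\}^N$. For $u\in V$, let $\supp(u)$ be the set of
nonzero coordinates and let $|u|=|\supp(u)|$. We write $u\preceq z$ if
$z$ agrees with $u$ on $\supp(u)$. If $s$ and $u$ have a common upper
bound in this order, then $s\vee u$ denotes the least one. Otherwise
$s\vee u$ is undefined, and an equation involving it is false. If the
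supports are disjoint, then $s\vee u=s+u$. For a $d$-element set
$K\subseteq[N]$ and $i\in[q]^d$, let $i^K\in V$ be the string that
carries $i$ on $K$ and is zero elsewhere. Put
\[
\chi_u(z)=\ind(u\preceq z),\qquad
\lambda_v(z)=(-1)^{|v|-|z|}\,\ind(z\preceq v).
\]
Every nonempty interval of the order is a Boolean lattice, and hence
\begin{equation}\label{eq: mob}
\sum_{z\in V}\chi_s(z)\chi_u(z)\lambda_v(z)=\ind(s\vee u=v).
\end{equation}
This is M\"obius inversion, as used for subset convolution in
\cite{BHKK}. Small width will come from the fact that $\chi_s$ is
nonzero at only $(q+1)^{N-|s|}$ points.

Both constructions superpose many partial products, placed on random
sets of coordinates. As in the laser method \cite{Str87,CW90}, we then
delete the variables through which they would interfere.

\subsection{A Scheme for Very Sparse Matrices}

\begin{lemma}\label{lem: small}
Let $1\le d=O(\sqrt N)$, with $N$ sufficiently large. There is a
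$(1;2^d,2^d,c)$-scheme with integer coefficients, of length $R=9^N$ and
width $O(R/2^d)$, such that $R/(2^dc)=O(\sqrt N)$.
\end{lemma}
\begin{proof}
Let $q=2$. Choose $d$-element sets $K_h,K'_h\subseteq[N]$, for
$h\in[t]$, uniformly and independently; $t$ is fixed below. A
\emph{candidate} is a triple $(h,u,u')$ such that $u\in V$ vanishes on
$K_h$, $u'\in V$ vanishes on $K'_h$, and $|u|=|u'|=\ell$ for some $\ell$
within distance $\sqrt N$ of $2(N-d)/3$. By Chebyshev's inequality, at
least $7/9$ of the strings that vanish on $K_h$ have their weight in
this range. The range contains at most $2\sqrt N+1$ integers. By the
Cauchy--Schwarz inequality, each $h$ has $\Omega(9^{N-d}/\sqrt N)$
candidates. Their number does not depend on the random sets.

An index $g\ne h$ \emph{spoils} the candidate $(h,u,u')$ if
\begin{align}
K_g\cap\supp(u)=\emptyset\quad&\text{and}\quad
K'_g\subseteq K'_h\cup\supp(u'),\qquad\text{or}\label{eq: spoilX}\\
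K'_g\cap\supp(u')=\emptyset\quad&\text{and}\quad
K_g\subseteq K_h\cup\supp(u).\label{eq: spoilY}
\end{align}
Given $K_h,K'_h$ and the candidate, each of the two events has
probability at most
\[
\Big(\frac{N-\ell}{N}\cdot\frac{\ell+d}{N}\Big)^d
=\Big(\frac29+O(N^{-1/2})\Big)^d=O\big((2/9)^d\big).
\]
Thus, for a suitable $t=\Theta((9/2)^d)$, each candidate is unspoiled
with probability at least $1/2$. Fix sets for which at least half of the
candidates are unspoiled. These candidates serve as the indices $k$, so
$c=\Omega(9^N/(2^d\sqrt N))$. The indices $i,j$ range over $[2]^d$. For
$(z,z')\in V^2$, define
\begin{align*}
S_{z,z'}&=\sum_{g,i,j}s_{ij}\,\chi_{i^{K_g}}(z)\,\chi_{j^{K'_g}}(z'),\\
X_{z,z'}&=\sum_{j,\ k=(h,u,u')}x_{jk}\,\chi_u(z)\,
          \lambda_{u'+j^{K'_h}}(z'),\\
Y_{z,z'}&=\sum_{i,\ k=(h,u,u')}y_{ik}\,\lambda_{u+i^{K_h}}(z)\,
          \chi_{u'}(z').
\end{align*}
Take the term $(g,i,j)$ of $S$, the term $(j_1,h_1,u_1,u'_1)$ of $X$,
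and the term $(i_2,h_2,u_2,u'_2)$ of $Y$. Sum their product over
$(z,z')$. By (\ref{eq: mob}), the resulting coefficient is $1$ if
\[
i^{K_g}\vee u_1=u_2+i_2^{K_{h_2}}\quad\text{and}\quad
j^{K'_g}\vee u'_2=u'_1+j_1^{K'_{h_1}},
\]
and it is $0$ otherwise. The two equations imply
$|u_2|\le|u_1|=|u'_1|\le|u'_2|=|u_2|$. So equality holds throughout, and
in both joins the supports are disjoint. Therefore (\ref{eq: spoilX})
holds for $(h_1,u_1,u'_1)$, and (\ref{eq: spoilY}) holds for
$(h_2,u_2,u'_2)$. As these candidates are unspoiled, $g=h_1=h_2$. The
equations now say that $u_1=u_2$, $u'_1=u'_2$, $i=i_2$ and $j=j_1$.
Conversely, every such triple of terms satisfies them. Hence the forms
make up a scheme. The variable $s_{ij}$ occurs in at most
$t9^{N-d}=O(R/2^d)$ of them. \qed
\end{proof}

\subsection{Separation along Lines}

The next construction uses only one copy of $V$. The partial products
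then have separate inputs, but their outputs overlap. We pull the
outputs apart with a Reed--Muller code. In the extreme case $d+e=N$, the
overlapping products are the summands of a power of Strassen's tensor
\cite{Str87}. They also appear in the two-families construction of
\cite{CKSU}, and they are the first example of untwisting in
\cite{Li26}. We need $d+e<N$ for the quadratic bound on $\tau$.

\begin{lemma}\label{lem: lines}
Let $q,d,e,L,N$ be positive integers with $d+e\le N$. Put
\[
\pi=\binom{N-e}{d}\Big/\binom Nd,\qquad
\mu=\binom{e+d}{d}\Big/\binom{N-e}{d},\qquad
t=\Big\lceil\frac1{4\pi}\Big\rceil,
\]
and $c=\lceil\binom{N-d}{e}q^e/4\rceil$. For every prime
$p\ge L\mu^{1/L}+2$, there is a
$(\lceil t/3\rceil;q^d,p^{L-1},c)$-scheme over $\Z_p$ of length
$p^L(q+1)^N$ and width $p(q+1)^{N-d}$.
\end{lemma}
\begin{proof}
Let $G=\{0,\dots,\lceil\mu^{1/L}\rceil-1\}^L\subseteq\Z_p^L$, so that
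$|G|\ge\mu$. For $P\in G$, a product of $L$ univariate Lagrange
polynomials gives a polynomial $F_P$ with $F_P(P')=\ind(P=P')$ for all
$P'\in G$. Its total degree is at most $L\mu^{1/L}\le p-2$.

For $h\in[t]$, choose a $d$-element set $K_h\subseteq[N]$ and a point
$P_h\in G$, all uniformly and independently. There are
$\binom{N-d}eq^e$ strings $u\in V$ that have $|u|=e$ and vanish on
$K_h$. Call such a string \emph{good for $h$} if no $g\ne h$ satisfies
\begin{align}
&K_g\cap\supp(u)=\emptyset,\qquad\text{or}\label{eq: badX}\\
&K_g\subseteq K_h\cup\supp(u)\quad\text{and}\quad P_g=P_h.
\label{eq: badY}
\end{align}
Given $K_h$, $P_h$, $u$ and $g$, these events have probabilities $\pi$
and $\pi\mu/|G|\le\pi$. Since $2\pi(t-1)\le1/2$, the string is good with
probability at least $1/2$. Fix a choice for which at least half of all
pairs $(h,u)$ are good. Then, for at least a third of the indices $h$,
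at least a quarter of the strings are good. Keep $\lceil t/3\rceil$ such
indices, and for each of them keep a set $U_h$ of $c$ good strings. From
now on, $g$ and $h$ range over the kept indices.

The index $i$ ranges over $[q]^d$, and $j$ ranges over the $p^{L-1}$
directions in $\{1\}\times\Z_p^{L-1}$. Let
$E_{hj}=\{P_h+\theta j:\theta\in\Z_p\setminus\{0\}\}$. For a fixed $h$,
these punctured lines are pairwise disjoint. The values of a univariate
polynomial of degree at most $p-2$ sum to zero over $\Z_p$. Therefore
\begin{equation}\label{eq: line}
-\sum_{\xi\in E_{hj}}F_P(\xi)=F_P(P_h)=\ind(P=P_h)
\qquad\text{for all }P\in G.
\end{equation}
For $(z,\xi)\in V\times\Z_p^L$, define
\begin{align*}
S_{z,\xi}&=\sum_{g,i,j}s_{gij}\,\chi_{i^{K_g}}(z)\,\ind(\xi\in E_{gj}),\\
X_{z,\xi}&=\sum_{h,j}\sum_{u\in U_h}x_{hju}\,\chi_u(z)\,
           \ind(\xi\in E_{hj}),\\
Y_{z,\xi}&=-\sum_{h,i}\sum_{u\in U_h}y_{hiu}\,\lambda_{u+i^{K_h}}(z)\,
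           F_{P_h}(\xi).
\end{align*}
By (\ref{eq: mob}), the coefficient of
$s_{gij}\,x_{h_1j_1u_1}\,y_{h_2i_2u_2}$ in
$\sum_{z,\xi}S_{z,\xi}X_{z,\xi}Y_{z,\xi}$ is
\[
\ind\big(i^{K_g}\vee u_1=u_2+i_2^{K_{h_2}}\big)\cdot
\Big(-\sum_{\xi\in E_{gj}\cap E_{h_1j_1}}F_{P_{h_2}}(\xi)\Big).
\]
Suppose that it is nonzero. The join has weight $d+e$, so $K_g$ is
disjoint from $\supp(u_1)$. As $u_1$ is good for $h_1$, condition
(\ref{eq: badX}) forces $g=h_1$. The two punctured lines must intersect,
so $j=j_1$. By (\ref{eq: line}), the second factor is now
$\ind(P_{h_2}=P_g)$. The first factor gives
$K_g\subseteq K_{h_2}\cup\supp(u_2)$. As $u_2$ is good for $h_2$,
condition (\ref{eq: badY}) forces $g=h_2$. Finally, the first factor
yields $u_1=u_2$ and $i=i_2$. Conversely, if all these equalities hold,
then the coefficient is $1$. So the forms make up a scheme.

The variable $s_{gij}$ occurs in $S_{z,\xi}$ only if $i^{K_g}\preceq z$
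and $\xi\in E_{gj}$. There are $(p-1)(q+1)^{N-d}$ such pairs. \qed
\end{proof}

\subsection{The Exponent}

Call a triple $(q,\kappa,\eta)$ \emph{admissible} if $q\ge2$ is an
integer, $\kappa,\eta>0$, and $\eta+\kappa\le1<2\eta+\kappa$. For such a
triple, put
\begin{align*}
\Lambda&=\ln(q+1)+(1-\kappa)\ln(1-\kappa)
         +(\eta+\kappa)\ln(\eta+\kappa)-\eta\ln\eta,\\
\Delta&=\ln(q+1)-\Big(\eta+\frac\kappa2\Big)\ln q
         -\frac{H(\eta)+H(\eta+\kappa)}2,\\
\sigma&=\frac\Delta\Lambda,\qquad\qquad
\gamma=1-\frac{(1-\kappa)\ln(q+1)}{\Lambda}.
\end{align*}
We have $\Delta\ge0$, since $H(y)+y\ln q\le\ln(q+1)$ for $y\in[0,1]$.
The next proof shows that $\Lambda>0$.

\begin{lemma}\label{lem: asym}
Fix an admissible triple and $\epsilon>0$. There is $\delta>0$ such
that, for every fixed $k$ and all sufficiently large $n$, at least $k$
primes $p$ with $n^\delta\le p\le n$ admit a $(1;a,a,c)$-scheme over
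$\Z_p$ whose length $R$ and width $w$ satisfy
\[
R\le n,\qquad \frac R{ac}\le n^{\sigma+\epsilon},\qquad
\frac wR\le n^{-\gamma+\epsilon}.
\]
\end{lemma}
\begin{proof}
Let $L$ be a large constant, let $N\to\infty$, and set
$d=\lfloor\kappa N\rfloor$ and $e=\lfloor\eta N\rfloor$. The quantities
of Lemma \ref{lem: lines} satisfy
\[
\pi=\binom{N-d}{e}\Big/\binom Ne,\quad
\mu=\binom Ne\Big/\binom N{e+d},\quad
\pi\mu=\binom{e+d}d\Big/\binom Nd .
\]
By Stirling's formula, $\mu=\exp(\theta N+o(N))$ with
$\theta=H(\eta)-H(\eta+\kappa)$. Here $0<\theta\le\ln2$, because
$2\eta+\kappa>1$. By Bertrand's postulate, the $k$ smallest primes
$p\ge L\mu^{1/L}+2$ all have $p^L=\Theta(\mu)$. In particular,
$p^L\le\exp(N)$ for large $N$.

Fix one of these primes. Lemma \ref{lem: lines} gives a
$(t_0;a_0,b_0,c_0)$-scheme of length $R_0=\Theta(\mu(q+1)^N)$ and width
$w_0=p(q+1)^{N-d}$. Here $t_0=\Theta(1/\pi)$, $t_0\le2^N$,
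$a_0b_0=\Theta(q^d\mu/p)$ and $t_0c_0=\Theta(\binom Neq^e)$. Hence
\begin{align*}
\frac{R_0}{t_0}&=\Theta\big(\pi\mu(q+1)^N\big)=\exp(\Lambda N+o(N)),\\
\frac{(R_0/t_0)^2}{a_0b_0c_0^2}
&=\Theta\Bigg(\frac{p\,(q+1)^{2N}}{q^{2e+d}\binom Ne\binom N{e+d}}\Bigg)
=p\exp(2\Delta N+o(N)).
\end{align*}
By (\ref{eq: length}), $R_0/t_0\ge q^d$, and so
$\Lambda\ge\kappa\ln q>0$.

Apply the first part of Lemma \ref{lem: ops}, then the second part with
the same $L$, and keep one of the $t_0^2$ independent products. The
result is a $(1;a,a,c)$-scheme with $ac=(a_0b_0c_0^2)^L$, length
$R=\Theta(t_0^2(R_0/t_0)^{2L})$ and width $w=w_0^{2L}$. We have
$1\le t_0^2\le4^N$ and $\ln4<2$. Thus, for large $N$,
\begin{gather*}
R\le\exp((2L\Lambda+2)N),\qquad
R/(ac)\le\exp((2L\Delta+3)N),\\
w/R\le\exp((-2L\Lambda\gamma+3)N).
\end{gather*}
Set $N=\lfloor\ln n/(2L\Lambda+2)\rfloor$. Then $p\le R\le n$, and the
two ratios are $O(n^{\sigma+O(1/L)})$ and $O(n^{-\gamma+O(1/L)})$. This
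gives the claimed bounds if $L$ is large enough. Finally,
$p\ge\mu^{1/L}\ge n^\delta$ for some $\delta>0$ that does not depend on
$k$. \qed
\end{proof}

For $x\in[0,1]$, we define
\begin{equation}\label{eq: tau}
\tau(x)=\inf\ \max\{\sigma,\ x-\gamma\},
\end{equation}
where the infimum is over all admissible triples. Clearly
$0\le\tau(x)\le\tau(x')\le\tau(x)+x'-x$ whenever $x\le x'$.

\begin{lemma}\label{lem: tau}
The function $\tau$ obeys the bounds in the last row of Table \ref{tab},
and $\tau(x)\le0.62x^2$ for all $x\in[0,1]$. Consequently,
$\tau(x)<\min\{x/3,1/9\}$ for $0<x\le0.57$.
\end{lemma}
\begin{proof}
Substitution in the definitions gives the following values. In each row
$x-\gamma\le\sigma$, which proves the bounds in Table \ref{tab}.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cccccc}
\hline
$x$ & $q$ & $\kappa$ & $\eta$ & $\sigma$ & $\gamma$\\
\hline
$0.2$ & 6 & 0.190 & 0.750 & $0.0192\ldots$ & $0.1845\ldots$\\
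$1/3$ & 7 & 0.295 & 0.675 & $0.0465\ldots$ & $0.2913\ldots$\\
$0.5$ & 7 & 0.415 & 0.565 & $0.0893\ldots$ & $0.4119\ldots$\\
$0.57$ & 7 & 0.462 & 0.528 & $0.1103\ldots$ & $0.4603\ldots$\\
\hline
\end{tabular}
\end{center}

We turn to the quadratic bound. For $x\ge0.38$, use the third row: we
have $0.62x^2>0.0895$ and $x-0.62x^2<0.404$. For $0.34\le x\le0.38$, use
the second row: we have $0.62x^2>0.07$ and $x-0.62x^2<0.291$.

For smaller $x$, take $q=6$, $\kappa=2u/7$ and $\eta=(6-u)/7$, where
$0<u\le1$. These triples are admissible, and
\[
\Delta=H\Big(\frac17\Big)
-\frac12H\Big(\frac{1+u}7\Big)-\frac12H\Big(\frac{1-u}7\Big)
=\sum_{k\ge1}\frac{1+6^{1-2k}}{14k(2k-1)}\,u^{2k}.
\]
The coefficients are positive, the first one is $1/12$, and their sum is
$0.1109\ldots<1/9$. Therefore
$u^2/12\le\Delta\le(u^2/12)(1+u^2/3)$. Next,
\[
\Lambda=\ln7+\int_0^\kappa\ln\frac{\eta+\kappa-y}{1-y}\,dy .
\]
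The fraction in the integral lies between $\eta/(1-\kappa)\ge6/7$ and
$1$. Hence $\Lambda\le\ln7$ and
$\Lambda\gamma=\Lambda-(1-\kappa)\ln7\ge\kappa\ln6$. It follows that
\[
\frac{\sigma}{(\sigma+\gamma)^2}
=\frac{\Delta\Lambda}{(\Delta+\Lambda\gamma)^2}
\le\frac{49\ln7}{48\ln^26}\cdot
\frac{1+u^2/3}{\big(1+\frac{7u}{24\ln6}\big)^2}<0.62 .
\]
Indeed, the first factor is $0.6187\ldots$, and the second is at most
$1$, because $7/(24\ln6)>0.16$ and $(1+0.16u)^2\ge1+0.34u^2$. The sum
$\sigma+\gamma$ is continuous in $u$, tends to $0$ as $u\to0$, and
equals $0.342\ldots$ at $u=1$. So every $x\in(0,0.34]$ equals
$\sigma+\gamma$ for some $u$, and then $\tau(x)\le\sigma\le0.62x^2$.
Monotonicity gives $\tau(0)=0$.

For the last claim, note that $0.62x^2<x/3$ if $0<x\le1/3$, and that
$\tau(x)\le\tau(0.57)<1/9$ if $x\le0.57$. \qed
\end{proof}

\section{Multiplication of Clustered Matrices on the Congested Clique}

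We first multiply a sparse matrix $D$ by an arbitrary matrix $B$. The
protocol follows the simulation of bilinear algorithms in \cite{CK19},
except that $D$ travels as a list of its nonzero entries. A block
product that attracts too many of them is shared among several nodes.
Thus we need no assumption on where the nonzero entries lie.

Suppose that all nodes know a $(1;a,a,c)$-scheme over $\Z_p$ of length
$R\le n$ and width $w\le R$. Running $\lfloor n/R\rfloor$ copies of it
on disjoint sets of columns multiplies $c$, $R$ and $w$ by the same
number. Hence we may assume that $n/2<R\le n$, without changing $R/(ac)$
or $w/R$.

After padding with zeros, we view $D$ as an $a\times a$ array of square
blocks of side $\lceil n/a\rceil$. We view $B$ and $DB$ as $a\times c$
arrays of blocks of size $\lceil n/a\rceil\times\lceil n/c\rceil$. A
\emph{position} is a pair of row and column indices within a block of
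the latter size. By (\ref{eq: length}) we have $ac\le R\le n$, so there
are at most $4n^2/(ac)$ positions. We divide them evenly among the
nodes. Each node then \emph{owns} $O(n/(ac))=O(R/(ac))$ positions.

\par\vskip 5pt\noindent
{\bf protocol} $\mathit{SPARSE}(D,B)$
\par\noindent
{\em Input}: $n\times n$ matrices $D$ and $B$ over $\Z_p$, held by rows,
where $D$ has $m\ge1$ nonzero entries.
\par\noindent
{\em Output}: The matrix $DB$, held by rows.
\begin{enumerate}
\item The nonzero entries of $D$ are spread so that each node has at
most $\lceil m/n\rceil$ of them. The owner of a position collects the
entries at this position from all $ac$ blocks of $B$.
\item A nonzero entry in block $(i,j)$ of $D$ creates one \emph{term}
for each $r$ such that $s_{ij}$ occurs in $S_r$. The term consists of
$r$, the place of the entry in its block, and its value times the
coefficient of $s_{ij}$ in $S_r$. Let $m_r$ be the number of terms with
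index $r$, and let $\ell=\lceil mw/n\rceil$. These terms are cut into
$\lceil m_r/\ell\rceil$ \emph{batches} of size at most $\ell$. All
batches are assigned to the nodes cyclically and sent to them.
\item A node that holds a batch with index $r$ receives the block
$X_r(B)$. Each entry of this block is computed and sent by the owner of
its position.
\item The node adds up the terms of the batch to a square block and
multiplies this block by $X_r(B)$. It sends each entry of the result to
the owner of its position.
\item For each $r$, the owner of a position adds the values that came
from batches with index $r$. This is the entry of $S_r(D)X_r(B)$ at the
position. Using the coefficients of the forms $Y_r$, it computes the
$ac$ entries of $DB$ at the position, and it sends them to the nodes of
their rows.
\end{enumerate}

The protocol is correct because the terms with index $r$ add up to
$S_r(D)$.

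\begin{lemma}\label{lem: sparse}
For $p\le n$, the protocol $\mathit{SPARSE}$ can be implemented
deterministically in
\[
O\Big(1+\frac R{ac}\cdot\frac{\log p}{\log n}
+\frac mn\cdot\frac wR\Big)
\]
rounds.
\end{lemma}
\begin{proof}
In Step 1, the nodes first broadcast their numbers of nonzero entries,
which determines the destination of each entry. In Steps 1 and 5, every
node sends and receives $O(n)$ words. These steps take $O(1)$ rounds by
Lemma \ref{lem: routing}.

In Step 2, we have $\sum_rm_r\le mw$. So there are at most $n+R\le2n$
batches, at most two per node. Every node tells node $r$ how many terms
with index $r$ it has. Node $r$ replies with the prefix sums of these
numbers and broadcasts $m_r$. Now the destination of each term is known
to its holder. A node sends at most $w\lceil m/n\rceil\le\ell+n$ terms
and receives at most $2\ell$. By Lemma \ref{lem: routing}, the step
takes $O(1+\ell/n)=O(1+mw/(nR))$ rounds.

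In Steps 3 and 4, each ordered pair of nodes exchanges $O(R/(ac))$
residues, in an order known to both. The residues need no labels, so
they can be concatenated and sent directly. This takes
$O(1+R\log p/(ac\log n))$ rounds. \qed
\end{proof}

\begin{lemma}\label{lem: integer}
Fix $x\in[0,1]$ and $\epsilon>0$. Let $D$ and $B$ be $n\times n$ integer
matrices, held by rows, with entries of absolute value at most $n$. If
$D$ has at most $4n^{1+x}$ nonzero entries, then $DB$ can be computed
deterministically in $O(n^{\tau(x)+\epsilon})$ rounds.
\end{lemma}
\begin{proof}
Pick an admissible triple with
$\max\{\sigma,x-\gamma\}\le\tau(x)+\epsilon/2$. Apply Lemma
\ref{lem: asym} with $\epsilon/2$ and $k=\lceil4/\delta\rceil$. Run
$\mathit{SPARSE}$ modulo each of the $k$ primes, unless $D$ vanishes
modulo that prime. By Lemma \ref{lem: sparse}, a run takes
$O(1+n^{\sigma+\epsilon/2}+n^{x-\gamma+\epsilon/2})$ rounds. The product
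of the primes is at least $n^4$, and the entries of $DB$ have absolute
value at most $n^3$. So the Chinese remainder theorem recovers them.
\qed
\end{proof}

It remains to reduce clustered matrices to sparse ones. The reduction is
that of \cite{BL,Lin24}, written as a factorization.

\begin{lemma}\label{lem: factor}
Let $A$ be an $n\times n$ 0--1 matrix held by rows. Suppose that all
nodes know a spanning tree of its rows of Hamming cost at most $2M$. In
$O(1)$ rounds, one can deterministically compute a factorization $A=PD$
with the following properties. The 0--1 matrix $P$ is known to all
nodes. The matrix $D\in\{-1,0,1\}^{n\times n}$ is held by rows and has
at most $4M+n$ nonzero entries.
\end{lemma}
\begin{proof}
List the rows of $A$ in a preorder of the tree. The first row of $D$ is
the first row in the list. For $i>1$, the $i$-th row of $D$ is the
$i$-th row in the list minus its predecessor. By the triangle
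inequality, the distances between consecutive rows sum to at most twice
the cost of the tree. Every row of $A$ is a prefix sum of the rows of
$D$, which defines $P$. To form $D$, each node sends and receives at
most two rows, so Lemma \ref{lem: routing} applies. \qed
\end{proof}

Multiplying from the left by a commonly known matrix, such as $P$ or
$P^\top$, takes $O(1)$ rounds: transpose, multiply each column locally,
and transpose back. This also lets us use a tree on the columns of $A$,
as is done for matrix--vector products in \cite{ABM}.

\par\vskip 5pt\noindent
{\bf protocol} $\mathit{CLUSTERED}(A,B)$
\par\noindent
{\em Input}: $n\times n$ 0--1 matrices $A$ and $B$, held by rows.
\par\noindent
{\em Output}: The integer product $AB$, held by rows. Its nonzero
entries are the ones of the Boolean product.
\begin{enumerate}
\item Compute the trees of Theorem \ref{theo: mst} deterministically for
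the rows of each of $A$, $A^\top$, $B$ and $B^\top$.
\item Factor these four matrices by Lemma \ref{lem: factor}. Select the
factorization $PD$ in which $D$ has the fewest nonzero entries. If it
belongs to $B$ or $B^\top$, replace $(A,B)$ by $(B^\top,A^\top)$ and
transpose the output at the end.
\item If $A=PD$, compute $P(DB)$. If $A^\top=PD$, compute
$D^\top(P^\top B)$. Use Lemma \ref{lem: integer} for the multiplication
by $D$ or $D^\top$.
\end{enumerate}

\begin{theorem}\label{theo: main}
Fix $\epsilon>0$. Let $A$ and $B$ be $n\times n$ Boolean matrices, held
by rows on the congested clique with $n$ nodes. Let $M^*$ be the least
cost of a Hamming MST of the rows or of the columns of $A$ or of $B$,
and define $x$ by $M^*/n+1=n^x$. The Boolean and the integer product of
$A$ and $B$ can be computed deterministically, without knowledge of
$M^*$, in
\[
O\big(n^{\tau(x)+\epsilon}\big)
\]
rounds. Here $\tau$ is given by (\ref{eq: tau}). It satisfies
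$\tau(x)\le0.62x^2$ for all $x\in[0,1]$, and
$\tau(x)<\min\{x/3,1/9\}$ for $0<x\le0.57$.
\end{theorem}
\begin{proof}
We have $x\in[0,1]$, since $M^*\le n(n-1)$. Steps 1 and 2 of
$\mathit{CLUSTERED}$ take polylogarithmically many rounds. After them,
all nodes know the number $m\le4M^*+n\le4n^{1+x}$ of nonzero entries of
$D$. Let $k=\lceil2/\epsilon\rceil$, and let $x'$ be the least element
of $\{0,1/k,\dots,1\}$ with $m\le4n^{1+x'}$. Then $x'\le x+\epsilon/2$,
so $\tau(x')\le\tau(x)+\epsilon/2$. The entries of $P^\top B$ lie
between $0$ and $n$. Hence Step 3 can use Lemma \ref{lem: integer} with
$x'$ and $\epsilon/2$. There are only $k+1$ possible values of $x'$, so
the hidden constant depends on $\epsilon$ alone. The bounds on $\tau$
are those of Lemma \ref{lem: tau}. \qed
\end{proof}

Since $M^*\le M$ and $\tau$ is nondecreasing, the theorem also holds for
the parameter $M$ of \cite{Lin24}. The next theorem is stated for $M$
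only. In its proof, the overhead $O(\sqrt{\log n})$ of Lemma
\ref{lem: small} is cancelled by packing $\Omega(\sqrt{\log n})$
residues into each message.

\begin{theorem}\label{theo: const}
Fix $\beta>0$. Let $A$ and $B$ be $n\times n$ Boolean matrices, held by
rows on the congested clique with $n$ nodes. Suppose that the rows of
$A$ or the columns of $B$ have a Hamming MST of cost
$M\le n2^{\beta\sqrt{\log n}}$. Then a randomized protocol computes the
Boolean and the integer product of $A$ and $B$ in $O(1)$ rounds w.h.p.
\end{theorem}
\begin{proof}
Let $\rho=\lceil4\cdot2^{\beta\sqrt{\log n}}\rceil+1$. Apply the second
part of Theorem \ref{theo: mst} and Lemma \ref{lem: factor} to $A$ and
to $B^\top$. After replacing $(A,B)$ by $(B^\top,A^\top)$ if necessary,
w.h.p.\ we have $A=PD$, where $D$ has at most $\rho n$ nonzero entries.

Node $i$ broadcasts the number $m_i$ of nonzero entries in row $i$ of
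$D$. It writes this row as a sum of $\lceil m_i/\rho\rceil$ rows with
disjoint supports of size at most $\rho$. In total there are at most
$2n$ new rows. In $O(1)$ rounds, they are routed so as to form two
$n\times n$ matrices $D_1$ and $D_2$, padded with zero rows. Then
$A=P_1D_1+P_2D_2$ for 0--1 matrices $P_1,P_2$ known to all nodes. So it
suffices to compute $D_1B$ and $D_2B$. Their entries lie in
$[-\rho,\rho]$, and thus they are determined by their residues modulo a
prime $p$ with $2\rho<p\le4\rho$.

Let $N=\lfloor\log_9n\rfloor$ and $d=\lceil\log\rho\rceil=O(\sqrt N)$.
Run $\mathit{SPARSE}$ with the scheme of Lemma \ref{lem: small}, reduced
modulo $p$. By Lemma \ref{lem: sparse}, the number of rounds is
$O(1+\sqrt N\log p/\log n+\rho/2^d)=O(1)$. \qed
\end{proof}

\section{Final Remarks}

Our protocols make real use of free local computation, since the nodes
find schemes and projections by exhaustive search. We claim no bound on
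the local work, whereas \cite{Lin24} also discusses the work of its
protocol. The constant hidden in Theorem \ref{theo: main} grows quickly
as $\epsilon$ decreases.

Better schemes could lower $\tau$, but only to a limited extent unless
rectangular matrix multiplication improves as well. Consider a
$(1;n^\alpha,n^\alpha,n^\zeta)$-scheme of length $n$ with
$\alpha\le\zeta$. Let its width be $n^{1-\gamma}$, and put
$\sigma=1-\alpha-\zeta$. The coefficient of $s_{ij}$ is a bilinear form
of rank $n^\zeta$, so the width is at least $n^\zeta$ and
$\gamma\le\alpha+\sigma$. The best exponent for this shape known to us
is $\alpha+\zeta+\alpha^2/(4\zeta)$ \cite{Uzn26,ABZ26}. A scheme that
does not beat it has $(\alpha+2\sigma)^2\le4\sigma$. Then
$\gamma\le2\sqrt\sigma-\sigma$, and hence
$\max\{\sigma,x-\gamma\}\ge x^2/4$.

Our exponent is within a factor $2.5$ of $x^2/4$ everywhere, and within
a factor $1.36$ at $x=0.57$. We leave open whether $x^2/4$ is
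attainable, which would extend the useful range of $M$ to $n^{5/3}$. We
also leave open whether $n^{o(1)}$ rounds suffice for $M=n^{1+x}$ with
some fixed $x>0$.

\end{document}
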